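# Exact Minimax Risk of Functional Linear Regression with Irregular or Vanishing Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel methods for functional linear regression have been analyzed for noise of bounded variance and, separately, for no noise at all. This paper finds the minimax prediction risk, including its leading constant, for a Gaussian explanatory variable and a class of noise laws that connects the two cases. Among laws of finite variance, the class contains all log-concave laws, all laws with finite Fisher information, and all laws that have atoms and no singular continuous part. The risk is given by Pinsker's formula, with the Fisher information computed after smoothing the noise by a Gaussian whose variance is the risk itself. The slope need not lie in the kernel space, and a cross-fitted divide-and-conquer estimator attains the bound. In particular, rates faster than $N^{-1}$ occur with nonzero noise.

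## 1 Introduction

Many data sets record a curve for each subject, such as a spectrum or a growth profile, together with a scalar outcome. The basic model for such data is
$$Y=\int_{\mathcal T}\beta_0(t)X(t)\,dt+\epsilon. \tag{1.1}$$
Here $X$ is a centered random element of $\mathcal L^2(\mathcal T)$, and the noise $\epsilon$ has law $F$ and is independent of $X$. An estimator $\hat\beta$ built from $N$ independent copies of $(X,Y)$ is judged by its excess prediction risk $\mathcal E(\hat\beta)=\mathbb E_X\langle X,\hat\beta-\beta_0\rangle^2$.

Optimal rates for (1.1) are known for principal component methods (Cai and Hall, 2006) and for regularization in a reproducing kernel Hilbert space $\mathcal H_K$ (Cai and Yuan, 2012). Liu and Shi (2022) extended the kernel theory to divide-and-conquer estimators and to slopes outside $\mathcal H_K$. With a smoothness index $\theta$ and an eigenvalue index $p$, they obtain the minimax rate $N^{-2\theta/(2\theta+p)}$ over noise of bounded variance. For $\epsilon=0$ they obtain every exponent below $\theta/p$, without a lower bound. They remark that additive noise rules out rates beyond $N^{-1}$, but the lower bound behind that remark uses Gaussian noise.

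We ask which feature of $F$ governs the accuracy of prediction, and what accuracy a given $F$ allows. Let $\mathcal I(s)$ be the Fisher information of $F*\mathcal N(0,s)$. We prove that the minimax risk is $(1+o(1))s_N$, where $s_N$ solves
$$s=A\,\big(N\,s\,\mathcal I(s)\big)^{-2\theta/p} \tag{1.2}$$
and $A$ is an explicit constant that does not depend on $F$.

When $F$ has finite Fisher information, (1.2) reduces to the formula of Pinsker (1980). For uniform noise it gives the rate $N^{-2\theta/(\theta+p)}$, which beats $N^{-1}$ when $\theta>p$. For the noiseless model it gives $AN^{-2\theta/p}$. We know of no earlier Pinsker-type theorem for regression errors with infinite Fisher information. Such models are not locally asymptotically normal, so the usual reduction to white noise is unavailable.

The upper bound comes from an iteration in which each group of machines corrects an estimate computed without its own data. The lower bound is then deduced from the upper bound by counting mutual information in two ways.

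Section 2 fixes notation, and Section 3 states the results. Section 4 discusses the assumptions and earlier work, and gives a finite-dimensional version. The proofs are in Section 5 and the Appendix.

## 2 Preliminaries

Let $L_K$ be the integral operator of a square integrable kernel $K$ whose space $\mathcal H_K$ is dense in $\mathcal L^2(\mathcal T)$. Let $L_C$ be the covariance operator of $X$, and put
$$T=L_K^{1/2}L_CL_K^{1/2},\qquad T_*=L_C^{1/2}L_KL_C^{1/2}.$$
Write $(\mu_k,\phi_k)$ for the eigenpairs of $T$ with $\mu_1\ge\mu_2\ge\dots>0$, and define
$$\pi_k=\mu_k^{-1/2}L_K^{1/2}\phi_k,\qquad \xi_k=\langle X,\pi_k\rangle .$$
The scores $\xi_k$ are orthonormal random variables. Since $\mathcal H_K$ is dense, they determine $X$, and their closed span contains every $\langle X,\beta\rangle$. Each slope therefore has a coefficient sequence in $\ell^2$. If $g$ and $\hat g$ are those of $\beta_0$ and $\hat\beta$, then
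$$Y=\langle\xi,g\rangle+\epsilon,\qquad \mathcal E(\hat\beta)=\|\hat g-g\|^2 .$$
Conversely, every $g$ with $\sum_k g_k^2/\mu_k<\infty$ comes from a slope in $\mathcal H_K$.

For $s>0$ let $f_s$ be the density of $\epsilon+\sqrt s\,G$, where $G$ is an independent standard normal variable. Set
$$\psi_s=-f_s'/f_s,\qquad \mathcal I(s)=\int\psi_s^2f_s=\int\psi_s'f_s,\qquad \mathcal J(s)=s\,\mathcal I(s).$$
These quantities exist even if $F$ has no density. The following lemma is proved in the Appendix.

**Lemma 1.** *Suppose $\mathbb E\epsilon^2\le\sigma^2$.*

1. *$\mathcal I$ is continuous and nonincreasing, and $s/(s+\sigma^2)\le\mathcal J(s)\le1$. Also $\int|\sqrt s\,\psi_s|^kf_s\le\mathbb E|G|^k$ for all $k\ge1$.*
2. *For $0<u<s$ and $k\ge1$,*
$$\int (f_s^{(k)})^2/f_s\le (k-1)!\,(s-u)^{1-k}\,\mathcal I(u).$$
3. *Let $(1-\kappa)s\le u\le s$ with $\kappa\le1/2$. Then $f_u\le\sqrt2f_s$ and $\chi^2(f_u\|f_s)\le6\kappa^2\mathcal J(s/4)$. Both $\int\psi_s'f_u$ and $\int\psi_s^2f_u$ differ from $\mathcal I(s)$ by at most $15\kappa\mathcal J(s/4)/s$.*

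Our estimator repeats one operation. Suppose each curve $X_i$ is represented by a vector $\hat\xi_i\in\mathbb R^D$ of exact or estimated scores. Given a batch $S$, a current estimate $b\in\mathbb R^D$, a level $s$ and a variance $v$, put
$$U(S,b;s,v)=b+\frac1{|S|\,\mathcal I(s)}\sum_{i\in S}\hat\xi_i\,\psi_s\big(Y_i-\langle\hat\xi_i,b\rangle+\sqrt v\,G_i\big). \tag{2.1}$$
The $G_i$ are standard normal variables drawn by the statistician. We refer to one evaluation of (2.1) as a *call*. Since a call is an average over observations, it can be divided among any number of machines.

## 3 Main Results

### 3.1 Minimax Lower Bound

The first assumption is the source condition used by Liu and Shi, with an explicit radius.

**Assumption 1 (slope function).** $L_C^{1/2}\beta_0=T_*^\theta\gamma_0$ with $0<\theta\le1/2$ and $\|\gamma_0\|\le R$. Equivalently, $\sum_k\mu_k^{-2\theta}g_k^2\le R^2$.

**Assumption 2 (noise).** $\mathbb E\epsilon^2\le\sigma^2$, and there is a bounded nondecreasing function $\omega$ with $\omega(0+)=0$ such that
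$$\mathcal J(u)\le(1+\omega(s))\,\mathcal J(s)\qquad\text{for }0<u\le s .$$

Thus $\mathcal J$ must be asymptotically nondecreasing near zero. Section 4.1 verifies this for the laws named in the abstract.

**Assumption 3 (explanatory variable).** $X$ is Gaussian, and $k^{1/p}\mu_k\to\mu_*\in(0,\infty)$ for some $0<p<1$.

Define
$$\alpha=\frac\theta p,\qquad A=(2\alpha+1)\Big(\frac{\alpha}{\alpha+1}\Big)^{2\alpha}\mu_*^{2\theta}R^2 .$$
Let $s_N$ be a solution of (1.2), and put
$$d=d_N=N\mathcal J(s_N),\qquad\text{so that}\qquad s_Nd^{2\alpha}=A. \tag{3.1}$$
By Lemma 1 a solution exists, and every solution satisfies $N^{-2\alpha}\lesssim s_N\lesssim N^{-2\alpha/(2\alpha+1)}$. Two solutions $s<s'$ satisfy $s'/s\le(1+\omega(s'))^{2\alpha}\to1$, so the choice does not matter. The number $d$ plays the role of an effective dimension.

Let $\mathfrak M_N=\inf_{\hat\beta}\sup_{\beta_0}\mathbb E\,\mathcal E(\hat\beta)$. The supremum is over Assumption 1, and the infimum is over all estimators, including randomized ones that know $F$ and $L_C$.

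**Theorem 1 (lower bound).** *Under Assumptions 1–3, $\liminf_{N\to\infty}\mathfrak M_N/s_N\ge1$.*

### 3.2 Matching Upper Bound

**Theorem 2 (upper bound).** *Under Assumptions 1–3, for every $\delta_0>0$ there is an estimator $\hat\beta\in\mathcal H_K$ such that*
$$\limsup_{N\to\infty}\ s_N^{-1}\sup_{\beta_0}\mathbb E\,\mathcal E(\hat\beta)\le1+\delta_0 .$$
*It consists of $O(\log N)$ calls with $D\le\lceil d\log N\rceil$, and each observation enters a bounded number of them. If $\mathcal J(s_N)\to0$, the estimator can be chosen not to depend on $L_C$ except through $p$ and $\mu_*$.*

Together the theorems give
$$\mathfrak M_N=(1+o(1))\,s_N .$$
Both hold uniformly over the laws that satisfy Assumption 2 with given $\sigma$ and $\omega$, so $F$ may depend on $N$. Once the scores are available, the estimator needs $O(ND)$ arithmetic operations and $O(N)$ evaluations of the functions $\psi_s$.

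### 3.3 Explicit Risks in Noisy and Noiseless Cases

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $\kappa_0=\int\varphi^2/\Phi\approx0.903$.

**Corollary 1.** *Suppose Assumptions 1 and 3 hold and $F$ has finite variance.*

1. *If $F$ has finite Fisher information $\mathcal I_0$, then*
$$\mathfrak M_N\sim A^{\frac p{2\theta+p}}(N\mathcal I_0)^{-\frac{2\theta}{2\theta+p}}.$$
2. *If $F$ is uniform on $[-a,a]$, then*
$$\mathfrak M_N\sim A^{\frac p{\theta+p}}(\kappa_0N/a)^{-\frac{2\theta}{\theta+p}}.$$
3. *If the atoms of $F$ have total mass $w>0$ and the rest of $F$ is absolutely continuous, then*
$$\mathfrak M_N\sim A\,(wN)^{-2\theta/p}.$$
*The noiseless model is included, with $w=1$.*
4. *If $F=\mathcal N(0,\sigma_N^2)$ for a bounded sequence $\sigma_N\ge0$, then $\mathfrak M_N\sim s_N$, where*
$$s_N=AN^{-2\theta/p}\,(1+\sigma_N^2/s_N)^{2\theta/p}.$$

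For example, suppose a fraction $w$ of the responses is exact and the others carry continuous noise. By part 3, not knowing which responses are exact leaves the risk asymptotically equal to that of $wN$ noiseless observations.

## 4 Discussions and Comparisons

### 4.1 Discussions on Assumption 2

For a fixed law of finite variance, Assumption 2 is equivalent to
$$\limsup_{s\to0}\ \sup_{u\le s}\mathcal J(u)/\mathcal J(s)\le1.$$
It holds in each of the following cases.

*Log-concave laws, including point masses.* Here $f_s$ is log-concave, so $\psi_s'\ge0$. Also
$$\psi_s'=s^{-1}-s^{-2}\operatorname{Var}(\epsilon\mid\epsilon+\sqrt sG)\le1/s.$$
The identity $\mathcal I'(s)=-\int(\psi_s')^2f_s$ of McKean (1966) then gives $\mathcal I'\ge-\mathcal I/s$. Hence $\mathcal J$ is nondecreasing, and we may take $\omega=0$.

*Laws for which $\mathcal J$ varies regularly at zero with positive index.* Such a function is asymptotically equivalent to a monotone one (Bingham et al., 1987, Theorem 1.5.3). This includes finite Fisher information, where $\mathcal I(s)\uparrow\mathcal I_0$ as $s\downarrow0$.

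*Laws with atoms.* We have
$$\mathcal J(s)=1-s^{-1}\,\mathbb E\operatorname{Var}(\epsilon\mid\epsilon+\sqrt sG).$$
For a mixture of a discrete law with weight $w\in[0,1]$ and an absolutely continuous law, Wu and Verdú (2011) prove that the subtracted term tends to $1-w$. So $\mathcal J(s)\to w$, and the assumption holds when $w>0$. The case $w=0$ shows that the last statement of Theorem 2 applies whenever $F$ is fixed and has a density.

Our results do not cover laws for which $\mathcal J$ keeps oscillating near zero, such as the Cantor law. We also do not treat non-Gaussian $X$, or adaptation to unknown $F$, $\theta$ and $R$.

### 4.2 Comparisons with Related Results

Sharp constants under regular noise go back to Pinsker (1980). Efromovich (1996) obtained them for nonparametric regression with finite Fisher information. Goldenshluger and Tsybakov (2003) treated linear regression with infinitely many parameters, and Meister (2011) treated the functional linear model with Gaussian noise. Part 1 of Corollary 1 belongs to this line of work.

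For irregular errors, the literature gives rates (Jirak et al., 2014; Baraud et al., 2017) and an equivalence with Poisson experiments (Meister and Reiß, 2013). Smoothed Fisher information appears in the finite-sample location bounds of Gupta et al. (2022).

Fixed-point equations involving Gaussian-smoothed noise are familiar when sample size and dimension are proportional (Opper and Haussler, 1991; Rangan, 2011; Donoho and Montanari, 2016; Advani and Ganguli, 2016). The closest rigorous result is that of Barbier et al. (2019), who compute Bayes risks for i.i.d. priors with a fixed observation channel and a fixed sampling ratio. These works suggest the form of (1.2). Our problem is minimax, and for uniform noise $N/d$ diverges polynomially while the information concentrates in a vanishing fraction of the sample.

We borrow three techniques:

- cross-fitting (Schick, 1986);
- sequential conditioning of a Gaussian matrix (Bolthausen, 2014; Bayati and Montanari, 2011);
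- proving that an algorithm is Bayes optimal by integrating its error curve (Montanari and Tse, 2006; Deshpande and Montanari, 2014).

The same proof settles the finite-dimensional problem.

**Theorem 3 (finite dimension).** *Let $Y=\langle\xi,g\rangle+\epsilon$ with $\xi\sim\mathcal N(0,I_d)$ and $\|g\|\le1$, where $N^{c_0}\le d=o(N)$ for some $c_0>0$. Let $F$ be a fixed law of finite variance for which $\mathcal J$ varies regularly at zero with index $\gamma_F>0$. Then*
$$\inf_{\hat g}\sup_g\mathbb E\|\hat g-g\|^2\sim s_N,\qquad\text{where } N\mathcal J(s_N)=d .$$
*For noise uniform on $[-a,a]$, this is asymptotic to $(ad/(\kappa_0N))^2$.*

For uniform noise, Yi and Neykov (2021) bound the error of the Chebyshev estimator by $ad/N$ up to logarithms. Compton and Schramm (2026) give adaptive algorithms for symmetric log-concave noise, and lower bounds in terms of the Hellinger modulus. Theorem 3 supplies the exact known-noise benchmark for the laws it covers.

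### 4.3 Related Work on the Noiseless Model

For Gaussian designs, the noiseless exponent $2\theta/p$ is known from analyses of ridge regression (Cui et al., 2021; Cheng and Montanari, 2024). It is twice the limiting exponent that Liu and Shi prove under a fourth moment condition. Corollary 1 adds the minimax constant and shows that the same exponent holds for noise with atoms.

Averaged ridge estimators cannot in general attain (1.2), for two reasons. First, the risk of an estimator linear in the responses depends on a centered noise law only through its variance. By Theorem 1 for Gaussian noise, it is therefore at least of order $N^{-2\theta/(2\theta+p)}$ for any fixed nonzero noise. Second, an average of $m$ i.i.d. local estimators has worst-case risk at least $\mathfrak M_{N/m}/m$, by the bias–variance decomposition. If $\mathfrak M_N\asymp N^{-\varrho}$ with $\varrho>1$, one round of averaging loses a factor of order at least $m^{\varrho-1}$.

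## 5 Convergence Analysis

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-k})$ for every $k$. The symbols $O$, $o$ and $\lesssim$ denote deterministic bounds, uniform in $\beta_0$ and $F$. For vectors they refer to the norm.

We use that $s_N\to0$, that $1/s_N$ is at most a power of $N$, and that $d$ is at least a positive power of $N$. Lemma 1 and Assumption 2 give
$$\mathcal J(u)\lesssim\mathcal J(s)\ \text{ for }u\le s,\qquad N\mathcal J(s)\asymp d\ \text{ for }s\asymp s_N. \tag{5.1}$$

Let $\gamma,\gamma'$ be independent standard Gaussian vectors, $y$ a fixed vector, and $Q$ a fixed matrix with $\|Q\|\lesssim1$. Standard Gaussian tail bounds give, w.o.p.,
$$|\langle y,\gamma\rangle|\le\|y\|\log N,\qquad |\langle\gamma,Q\gamma\rangle-\operatorname{tr}Q|+|\langle\gamma,Q\gamma'\rangle|\lesssim\|Q\|_{HS}\log N+\log^2N. \tag{5.2}$$

### 5.1 Upper Bounds

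We work with functions $\hat\pi_1,\dots,\hat\pi_D$, numbers $\hat\mu_1,\dots,\hat\mu_D$, and scores $\hat\xi=(\langle X,\hat\pi_k\rangle)_{k\le D}$. Let $B:\mathbb R^D\to\ell^2$ send $b$ to the coefficient sequence of $\sum_kb_k\hat\pi_k$, so that $\hat\xi=B^*\xi$. We require $D/d\to\infty$ and, for some $\bar g\in\mathbb R^D$,
$$\begin{gathered}\|B^*B-I\|=o(1),\qquad \max_{k\le D}|\hat\mu_k/\mu_k-1|=o(1),\\ \|g-B\bar g\|^2=o(s_N),\qquad \sum_{k\le D}\hat\mu_k^{-2\theta}\bar g_k^2\le(1+o(1))R^2 .\end{gathered} \tag{5.3}$$
If $L_C$ is known, take $D=\lceil d\log N\rceil$, $\hat\pi_k=\pi_k$, $\hat\mu_k=\mu_k$ and $\bar g_k=g_k$. Otherwise we use the next lemma, proved in the Appendix, and condition on the curves it consumes.

**Lemma 2.** *If $d/N\to0$, functions and numbers satisfying (5.3) w.o.p., with $D\le\lceil d\log N\rceil$, can be computed from $o(N)$ curves.*

Write $\Delta(b)=g-Bb$. The excess risk of $\sum_kb_k\hat\pi_k$ is $\|\Delta(b)\|^2$, and
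$$\|\Delta(b)\|=(1+o(1))\|\bar g-b\|+o(\sqrt{s_N}).$$
Only the finite-dimensional space spanned by $g$ and the range of $B$ matters, so we regard $\xi_i$ as a standard Gaussian vector in that space.

Consider a call on $n$ observations, with $\Delta=\Delta(b)$. Let $\mathbf X$ have rows $\xi_i$, and put
$$\psi=\big(\psi_s(\epsilon_i+\langle\xi_i,\Delta\rangle+\sqrt vG_i)\big)_{i\le n},\qquad h=\frac{\mathbf X^\top\psi}{n\mathcal I(s)}-\Delta .$$
Then $U=b+B^*\Delta+B^*h$, and (5.3) gives
$$U=\bar g+B^*h+o(\|\Delta\|+\sqrt{s_N}), \tag{5.4}$$
where the remainder depends only on $b$. We say that the call is *$\kappa$-calibrated* if $\kappa\le1/2$, $n\mathcal J(s)\ge\sqrt d$ and
$$(1-\kappa)s\le v+\|\Delta\|^2\le s .$$

**Lemma 3.** *Consider a $\kappa$-calibrated call with deterministic $b$, and a fixed unit vector $y$. Then w.o.p.*
$$|\langle y,h\rangle|\lesssim\kappa\|\Delta\|+d^{-1/8}\sqrt s,\qquad \Big|\frac{\|\psi\|^2}{n\mathcal I(s)}-1\Big|\lesssim\kappa+d^{-1/8}.$$
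*If $P$ projects onto the span of $\Delta$, then*
$$P^\perp h=\frac{\|\psi\|}{n\mathcal I(s)}P^\perp\gamma,$$
*where $\gamma$ is standard Gaussian and independent of $(Ph,\psi)$.*

*Proof.* The argument of $\psi_s$ has density $f_u$ with $u=v+\|\Delta\|^2$. Gaussian integration by parts gives $\mathbb E[\xi_i\psi_i]=\Delta\int\psi_s'f_u$. By Lemma 1(3) and (5.1),
$$\|\mathbb Eh\|\lesssim\kappa\|\Delta\|,\qquad \mathbb E\psi_i^2=(1+O(\kappa))\mathcal I(s).$$

Put $n_*=n\mathcal J(s)$ and $Z_i=\sqrt s\,\psi_iV_i$, where $V_i$ is either $\langle y,\xi_i\rangle$ or $\sqrt s\,\psi_i$. Since $f_u\le\sqrt2f_s$, Lemma 1(1) bounds all moments of both factors. Splitting according to whether $V_i^2\le n_*^{1/4}$ gives $\mathbb EZ_i^2\lesssim n_*^{1/4}\mathcal J(s)$. Rosenthal's inequality then yields, for each fixed $k$,
$$\mathbb E\Big|\sum_i(Z_i-\mathbb EZ_i)\Big|^{2k}\lesssim n_*^{5k/4}+N .$$
So the centered sum is at most $n_*^{3/4}$ in absolute value w.o.p., which proves both estimates.

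The last claim holds because $\psi$ and $Ph$ depend on $\mathbf X$ only through $\mathbf XP$. ∎

We first construct an estimate of the right order and measure its error.

**Lemma 4.** *Fix $\delta>0$ and a matrix $Q$ with $\|Q\|\le1$ and $\|Q\bar g\|^2=O(s_N)$. From $3\delta N$ observations one can compute $b_0\in\mathbb R^D$ and $e_0,q\ge0$ such that w.o.p.*
$$e_0=O(s_N),\qquad\|\Delta(b_0)\|^2=e_0+o(s_N),\qquad\|Q\bar g\|^2=q+o(s_N).$$

*Proof.* Let $\kappa$ be a small constant and $\Gamma$ a large one, and put $E_i=2^i\Gamma s_N$. Start with $b=0$ at the least $i$ for which $E_i$ exceeds a known constant bound on $\|g\|^2$, such as $2R^2\hat\mu_1^{2\theta}$. This $i$ is $O(\log N)$.

Suppose $\|\Delta(b)\|^2\le E_i$ with $i\ge1$. Make a call on $n_i=\lfloor\delta N/(2i^2)\rfloor$ new observations, with $s=E_i/\kappa$ and $v=s-E_i$. This call is $\kappa$-calibrated. Let $b'$ keep the first
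$$D_i=\min\{D,\lceil(\kappa E_i)^{-1/(2\alpha)}\rceil\}$$
coordinates of $U$.

The discarded part of $\bar g$ has squared norm $O(\kappa E_i)$. By (5.2), (5.4) and Lemma 3, w.o.p.
$$\frac{\|\Delta(b')\|^2}{E_i}\lesssim\kappa+\frac{D_i+\log^2N}{\kappa\,n_i\,\mathcal J(E_i/\kappa)}+o(1)\lesssim\kappa+\frac{i^2}{\kappa\delta}(\kappa2^i\Gamma)^{-\frac1{2\alpha}}+o(1). \tag{5.5}$$
The second step uses (3.1) and (5.1). The implied constants do not depend on $i,\kappa,\Gamma$. Choose $\kappa$ and then $\Gamma$ so that the ratio is at most $1/2$ for all $i$. Descending to $i=0$ gives $b_0$ with $\|\Delta(b_0)\|^2\le\Gamma s_N$.

Next make two calls $U,U'$ at $b_0$ on new batches of size $\lfloor\delta N\rfloor$, with $s=s_N\log N$ and $v=s-\Gamma s_N$. They are $o(1)$-calibrated. By Lemma 3,
$$U=\bar g+o(\sqrt{s_N})+\varsigma B^*P^\perp\gamma,\qquad \varsigma^2\lesssim s_N(\log N)/d,$$
where $\gamma$ is independent of $\varsigma$ and of the remainder. The same holds independently for $U'$.

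Let $e_0$ and $q$ be the positive parts of $\langle U-b_0,U'-b_0\rangle$ and $\langle QU,QU'\rangle$. By (5.2) and $D\lesssim d\log N$, every term of these products that contains a Gaussian vector is $o(s_N)$ w.o.p. The remaining terms give the claim. ∎

The next proposition is the main step. It allows extra Gaussian noise and an offset $c$, both of which are needed for the lower bound.

**Proposition 1.** *Fix $\nu\in(0,1)$. Suppose $n\asymp N$ observations are available, whose responses carry additional independent $\mathcal N(0,v_0)$ noise with $v_0\ge0$. Let $b_0,c\in\mathbb R^D$, a diagonal matrix $0\preceq W\preceq I$, and nonnegative numbers $e_0,q=O(s_N)$ be given, with*
$$\|\Delta(b_0)\|^2=e_0+o(s_N),\qquad \|\bar g-W\bar g-c\|^2=q+o(s_N).$$
*Suppose $\bar s\asymp s_N$ satisfies*
$$v_0+q+\frac{\operatorname{tr}W^2}{n\,\mathcal I(\bar s)}\le(1-\nu)\bar s. \tag{5.6}$$
*Then a bounded number of calls produces $\hat b$ with $\|\Delta(\hat b)\|^2=e+o(s_N)$ w.o.p. The number $e\le\bar s-v_0$ does not depend on $g$, $b_0$, $c$ or the observations.*

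The proof uses only the conditions $\|B^*B-I\|=o(1)$ and $\|g-B\bar g\|^2=o(s_N)$ from (5.3).

*Proof. Step 1: the iteration.* Put $\ell_t=(1-\nu/4)^{t-t_*}\bar s$ for $0\le t\le t_*$. Take the constant $t_*\ge1$ so large that $\ell_0\ge v_0+e_0+s_N$. Split the data into $m$ groups $S_1,\dots,S_m$ of size $n'=\lfloor n/m\rfloor$, where $m$ is a constant much larger than $t_*/\nu$.

For each $\mathcal G\subset\{1,\dots,m\}$ of size $m-t_*+t$ we define an estimate $b_t(\mathcal G)$. Set $b_0(\mathcal G)=b_0$ and
$$b_{t+1}(\mathcal G)=c+\frac W{|\mathcal G|}\sum_{j\in\mathcal G}U\big(S_j,\ b_t(\mathcal G\setminus\{j\});\ \ell_t,\ \tilde v_t\big). \tag{5.7}$$
The output is $\hat b=b_{t_*}(\{1,\dots,m\})$. By induction, $b_t(\mathcal G)$ uses only the groups in $\mathcal G$. Hence **all inputs ever sent to group $j$ are functions of the other groups**.

Define
$$e_{t+1}=q+\frac{\operatorname{tr}W^2}{(m-t_*+t+1)\,n'\,\mathcal I(\ell_t)} .$$
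Assumption 2 gives $1/\mathcal I(\ell_t)\le(1+o(1))\,\ell_t/(\bar s\,\mathcal I(\bar s))$. So (5.6) and the choice of $m$ imply
$$v_0+e_{t+1}\le(1-\nu/2)\ell_t=\ell_{t+1}-\nu\ell_t/4. \tag{5.8}$$

We prove by induction that there are deterministic sequences $o_t=o(s_N)$ such that, w.o.p.,
$$\big|\|\Delta(b_t(\mathcal G))\|^2-e_t\big|\le o_t\qquad\text{for all }\mathcal G. \tag{5.9}$$
This holds for $t=0$. Given (5.9), we choose $\tilde v_t=\ell_t-e_t-o_t$. By (5.8) and the choice of $\ell_0$, we have $\tilde v_t\ge v_0$. The extra noise already present can therefore be counted as part of $\tilde v_t$. All calls of round $t$ are then $o(1)$-calibrated w.o.p.

*Step 2: independent Gaussian vectors.* List the calls in order of their rounds. Call $l$ goes to some group $j$, whose score matrix is $\mathbf X_j$. Denote its vectors by $\Delta_l,\psi^l,h_l$.

Condition on all noise variables and reveal the matrices gradually. At call $l$, first reveal $\mathbf X_j\Delta_l$, which determines $\psi^l$. By Gram–Schmidt choose a unit vector $u_l\in\mathbb R^{n'}$, orthogonal to those already chosen for group $j$, so that together they span a space containing $\psi^l$. Then reveal $\mathbf X_j^\top u_l$. The output of the call is now determined, so every later input is a function of revealed quantities.

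Let $P_l$ project onto the span of the vectors $\Delta_k$ sent to group $j$ up to and including call $l$. Each revelation is a linear observation chosen from the past. The part of $\mathbf X_j$ orthogonal to all its revealed left and right directions therefore remains conditionally standard Gaussian. In particular, just before it is revealed, $P_l^\perp\mathbf X_j^\top u_l$ has conditional law $\mathcal N(0,P_l^\perp)$. With auxiliary independent standard Gaussian vectors $\gamma_l'$, the vectors
$$\gamma_l=P_l^\perp\mathbf X_j^\top u_l+P_l\gamma_l'$$
are thus independent standard Gaussian vectors, over all calls and all groups.

Let $\Pi_j$ project onto the span of all vectors $\Delta_k$ sent to group $j$ up to and including round $t$. It has bounded rank and is a function of the other groups. Repeating the argument conditionally on those groups shows that each $\gamma_l$ of group $j$ is independent of $\Pi_j$. Hence $\|\Pi_j\gamma_l\|\lesssim\log N$ w.o.p.

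*Step 3: the induction.* Let $l$ be a call to group $j$ in round $t$. Apply Lemma 3 conditionally on the other groups, with $y$ ranging over an orthonormal basis of the range of $\Pi_j$. It gives, w.o.p.,
$$\Pi_jh_l=o(\sqrt{s_N}),\qquad \|\psi^l\|^2=(1+o(1))\,n'\mathcal I(\ell_t).$$
Expand $\psi^l$ in the vectors $u_k$ of group $j$. Since $\Pi_j^\perp\mathbf X_j^\top u_k=\Pi_j^\perp\gamma_k$ and $\Pi_j^\perp\Delta_l=0$, we obtain
$$h_l=\sum_ka_{lk}\gamma_k+o(\sqrt{s_N}),\qquad \sum_ka_{lk}^2=\frac{1+o(1)}{n'\mathcal I(\ell_t)}\lesssim\frac{s_N}d. \tag{5.10}$$
Here $a_{lk}=\langle\psi^l,u_k\rangle/(n'\mathcal I(\ell_t))$, and $k$ runs over calls to group $j$ only.

By (5.6), $\operatorname{tr}W^2\lesssim d$. So (5.2) gives, w.o.p.,
$$\langle WB^*\gamma_k,WB^*\gamma_{k'}\rangle=\mathbf 1_{k=k'}\operatorname{tr}W^2+o(d),$$
$$|\langle\bar g-W\bar g-c,\ WB^*\gamma_k\rangle|\lesssim\sqrt{s_N}\log N .$$
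By (5.4), summing over the calls in (5.7),
$$\bar g-b_{t+1}(\mathcal G)=(\bar g-W\bar g-c)-\frac1{|\mathcal G|}\sum_lWB^*h_l+o(\sqrt{s_N}).$$
These calls go to distinct groups, so their expansions (5.10) involve disjoint sets of Gaussian vectors. The squared norm is therefore $e_{t+1}+o(s_N)$. This proves (5.9), and we take $e=e_{t_*}$. ∎

**Proof of Theorem 2.** Put $\Lambda=(\alpha+1)/\alpha$ and $\lambda=\mu_*(\Lambda d)^{-1/p}$. Use Pinsker's weights
$$W_{kk}=\big(1-(\lambda/\hat\mu_k)^\theta\big)_+ .$$
By (5.3) and (3.1),
$$\|\bar g-W\bar g\|^2\le(1+o(1))R^2\lambda^{2\theta}=\frac{(1+o(1))\,s_N}{2\alpha+1},$$
$$\operatorname{tr}W^2\sim\Lambda d\int_0^1(1-t^\alpha)^2dt=\frac{2\alpha\, d}{2\alpha+1}.$$

Apply Lemma 4 with $Q=I-W$ and condition on its output. At least $n=\lfloor(1-4\delta)N\rfloor$ observations remain. Take $c=0$, $v_0=0$ and $\bar s=(1+\delta_0)s_N$. Assumption 2 gives $N\mathcal I(\bar s)\ge(1-o(1))d/\bar s$. The left side of (5.6) is therefore at most
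$$\Big(\frac1{(2\alpha+1)(1+\delta_0)}+\frac{2\alpha}{(2\alpha+1)(1-4\delta)}+o(1)\Big)\bar s .$$
For small $\delta$ the factor is bounded away from one. By Proposition 1, $\hat\beta=\sum_k\hat b_k\hat\pi_k$ has excess risk at most $(1+\delta_0+o(1))s_N$ w.o.p.

On this event $\|\hat\beta\|_K^2\lesssim D^{1/p}$. Replace $\hat\beta$ by zero whenever $\|\hat\beta\|_K>N^{1/p}$. The loss is then always at most a power of $N$, so the exceptional event contributes $o(s_N)$ to its expectation. ∎

### 5.2 Minimax Lower Bounds

Write $\mathrm{MI}$ for mutual information, and $\mathrm{mmse}(g\mid\cdot)$ for the Bayes risk under squared error. We first show that small random coefficients on distant coordinates act like extra Gaussian noise, even though their scores are observed.

**Lemma 5.** *Let $0<v_0\le s_N$ and let $\Gamma$ be a large enough constant. Let $g^\circ$ consist of independent blocks $g_j^\circ$, $j\ge1$. Block $j$ is uniform on the sphere of squared radius $u_j=2^{-j}v_0$ in dimension $d_j=j^2\lceil\Gamma d\rceil$. Let $\Xi$ be an independent $N\times\infty$ standard Gaussian array, and put $\zeta=(\epsilon_i)_{i\le N}+\Xi g^\circ$.*

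*Then $\zeta$ has i.i.d. coordinates with density $f_{v_0}$, and $\mathrm{MI}(\Xi;\zeta)\lesssim d/\Gamma$. The implied constant does not depend on $v_0$ or $\Gamma$.*

*Proof.* The first claim holds because $\|g^\circ\|^2=v_0$.

Write $\Xi_j$ for the columns of block $j$. Apply the chain rule over $j$, and in the $j$th term reveal $g_1^\circ,\dots,g_{j-1}^\circ$ as well. This cannot decrease the term, since these blocks are independent of $\Xi$. The later blocks contribute an independent $\mathcal N(0,u_jI_N)$ vector. Thus
$$\mathrm{MI}(\Xi;\zeta)\le\sum_j\mathrm{MI}\big(\Xi_j;\ (\epsilon_i)+\Xi_jg_j^\circ+\sqrt{u_j}\,(G_i)\big).$$

Fix $j$ and write $u=u_j$. By Jensen's inequality, the $j$th term is at most the logarithm of the second moment of the likelihood ratio against the product of the marginals. At output $y\in\mathbb R^N$ this ratio is
$$\mathbb E_{g_j^\circ}\prod_i\frac{f_u(y_i-(\Xi_jg_j^\circ)_i)}{f_{2u}(y_i)} .$$
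By Mehler's formula its second moment equals
$$\mathbb E\Big(1+\sum_{k\ge1}c_k\varrho^k\Big)^N,\qquad c_k=\frac{u^k}{k!}\int\frac{(f_{2u}^{(k)})^2}{f_{2u}},$$
where $\varrho$ is the cosine of the angle between two independent copies of $g_j^\circ$.

Lemma 1(2) gives $c_k\le2(2/3)^{k-1}\mathcal J(u/2)$. Hence $a:=Nc_1$ and $b:=N\sum_{k\ge2}c_k$ are $O(d)$ by (5.1). Using $\mathbb Ee^{t\varrho}\le e^{t^2/(2d_j)}$, the second moment is at most
$$\mathbb Ee^{a\varrho+b\varrho^2}=\mathbb Ee^{(a+\sqrt{2b}\,G)\varrho}\le e^{a^2/d_j}(1-4b/d_j)^{-1/2}.$$
For large $\Gamma$ its logarithm is $O(d^2/d_j)$. Summing over $j$ finishes the proof. ∎

Next we bound the Bayes risk under smoothed noise. By Helly's theorem, every subsequence of sample sizes has a further subsequence along which
$$\mathcal I(xs_N)/\mathcal I(s_N)\to\iota(x)\qquad\text{for all }x>0 .$$
We work along such a subsequence. The limit is nonincreasing, $\iota(1)=1$, and $x\iota(x)$ is nondecreasing by Assumption 2. In particular $\iota$ is continuous.

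Fix $\eta\in(0,1)$ and a nonnegative Riemann integrable function $\tau$ on an interval $[0,\Lambda]$, with positive integral. Let $g$ have independent coordinates
$$g_k\sim\mathcal N(0,\tau_k),\qquad \tau_k=\tau(k/d)\,s_N/d,\qquad k\le\Lambda d .$$
Let $\mathcal D_n$ consist of the first $n$ pairs $(\xi_i,\langle\xi_i,g\rangle+\zeta_i)$. Here $\xi_i$ holds only the scores with $k\le\Lambda d$, and the $\zeta_i$ are i.i.d. with density $f_{v_0}$, where $v_0=\eta s_N$.

Put
$$M(\rho)=\int_0^\Lambda\frac{\tau(t)}{1+\rho\tau(t)}\,dt .$$
The function $M$ decreases strictly to zero, and $\rho M(\rho)$ increases strictly. For $a,\rho\ge0$ consider the equation
$$x\,M^{-1}(x)=\rho x+a\,x\,\iota(x+\eta),\qquad 0<x\le M(0). \tag{5.11}$$
Its left side decreases strictly from a positive limit to zero. Its right side is nondecreasing and starts from zero. So there is a unique solution $x(a,\rho)$, continuous and nonincreasing in both arguments.

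**Proposition 2.** *Let $\Xi$ be any random element such that $(\Xi,\zeta)$ is independent of $(g,\xi_1,\dots,\xi_N)$. For every $\rho>0$,*
$$\liminf\frac{\mathrm{mmse}(g\mid\mathcal D_N,\Xi)}{s_N}\ge x(1,\rho)-\frac2\rho\limsup\frac{\mathrm{MI}(\Xi;\zeta)}d .$$

*Proof.* Put $H(x)=\int_0^x\iota(t+\eta)\,dt$ and
$$V(a,\rho)=\min_{0<x\le M(0)}\Big\{\int_x^{M(0)}M^{-1}(t)\,dt+\rho x+aH(x)\Big\}.$$
The unique minimizer is $x(a,\rho)$. We have $V(0,0)=0$, and the envelope theorem gives
$$\partial_\rho V=x(a,\rho),\qquad \partial_aV=H(x(a,\rho)). \tag{5.12}$$

Introduce a side observation $z_\rho=\sqrt r\,g+\gamma$, where $r=\rho d/s_N$ and $\gamma$ is an independent standard Gaussian vector. The identity of Guo et al. (2005) states that, for any observation $\mathcal O$ with $(g,\mathcal O)$ independent of $\gamma$,
$$\frac{\partial}{\partial\rho}\mathrm{MI}(g;z_\rho\mid\mathcal O)=\frac d{2s_N}\,\mathrm{mmse}(g\mid\mathcal O,z_\rho). \tag{5.13}$$

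*Step 1: an estimator.* Fix $a\in(0,1]$, $\rho\ge0$ and $\bar x>x(a,\rho)$. Put $n=\lfloor aN\rfloor$, $\bar s=(\bar x+\eta)s_N$ and $r'=n\mathcal I(\bar s)$. We apply Proposition 1 conditionally on $(g,z_\rho)$, with $B=I$, $\bar g=g$, $b_0=0$ and
$$W_{kk}=\frac{r'\tau_k}{1+(r+r')\tau_k},\qquad c_k=\frac{\sqrt r\,\tau_k\,z_{\rho,k}}{1+(r+r')\tau_k}.$$

The vectors $g$ and $g-Wg-c$ each have $O(d)$ independent centered Gaussian coordinates of variance $O(s_N/d)$. Their squared norms are therefore within $o(s_N)$ of their means w.o.p. Take these means as $e_0$ and $q$. A direct computation gives
$$q+\frac{\operatorname{tr}W^2}{r'}=\sum_k\frac{\tau_k}{1+(r+r')\tau_k}=\big(M(\rho+a\iota(\bar x+\eta))+o(1)\big)s_N .$$
By (5.11), $M(\rho+a\iota(\bar x+\eta))<\bar x$, so (5.6) holds for some $\nu>0$.

We obtain an estimator $\hat g$ based on $(\mathcal D_n,z_\rho)$ such that
$$\|g-\hat g\|^2=e+o(s_N)\ \text{ w.o.p.},\qquad\text{with deterministic }e\le\bar xs_N. \tag{5.14}$$
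Replace $\hat g$ by zero if its norm exceeds one. Then the loss has bounded moments, and the exceptional event contributes $O(N^{-k})$ to its mean for every $k$. Consequently
$$\limsup s_N^{-1}\,\mathrm{mmse}(g\mid\mathcal D_N,z_\rho)\le x(1,\rho). \tag{5.15}$$

*Step 2: the information in the sample.* Use (5.14) with $\rho=0$, and write $\Delta=g-\hat g$ and $u=v_0+\|\Delta\|^2$. Choose a deterministic $s=v_0+e+o(s_N)$ such that $(1-o(1))s\le u\le s$ w.o.p.

Mutual information is at most the average divergence from any reference density. For observation $n+1$ take the reference $f_s(\cdot-\langle\xi_{n+1},\hat g\rangle)$. This gives
$$\begin{aligned}\mathrm{MI}(g;\mathcal D_{n+1}\mid\mathcal D_n)&\le\mathbb E\log\frac{f_{v_0}(\zeta_{n+1})}{f_s(\zeta_{n+1}+\langle\xi_{n+1},\Delta\rangle)}\\&=\frac12\,\mathbb E\int_{v_0}^u\mathcal I(t)\,dt+\mathbb E\,\mathrm{KL}(f_u\|f_s).\end{aligned}$$
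For the equality, note that given $\Delta$ the residual has density $f_u$. Then apply de Bruijn's identity: the entropy of $f_t$ has derivative $\mathcal I(t)/2$.

On the event in (5.14), Lemma 1(3) gives $\mathrm{KL}(f_u\|f_s)=o(d/N)$. Off that event, use $\mathcal I(t)\le1/v_0$ and
$$\mathrm{KL}(f_u\|f_s)\le\mathrm{KL}\big(\mathcal N(0,u)\,\|\,\mathcal N(0,s)\big)\lesssim u/s_N,$$
so the contribution is negligible. Letting $\bar x$ decrease to $x(a,0)$, we find
$$\limsup\frac{2N}d\,\mathrm{MI}(g;\mathcal D_{n+1}\mid\mathcal D_n)\le H(x(a,0)),\qquad n=\lfloor aN\rfloor.$$
The same argument with $\hat g=0$ bounds these increments by $O(d/N)$, uniformly in $n$. The chain rule, Fatou's lemma and (5.12) now give
$$\limsup\frac2d\,\mathrm{MI}(g;\mathcal D_N)\le\int_0^1H(x(a,0))\,da=V(1,0). \tag{5.16}$$

*Step 3: the information left for the side observation.* For $\rho'>\rho$, identity (5.13) and $\mathrm{MI}(g;\mathcal D_N,z_{\rho'})\ge\mathrm{MI}(g;z_{\rho'})$ give
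$$\mathrm{MI}(g;z_\rho\mid\mathcal D_N)\ge\mathrm{MI}(g;z_{\rho'})-\frac d{2s_N}\int_\rho^{\rho'}\mathrm{mmse}(g\mid\mathcal D_N,z_t)\,dt-\mathrm{MI}(g;\mathcal D_N).$$
Here $\frac2d\mathrm{MI}(g;z_{\rho'})\to\int_0^{\rho'}M=V(0,\rho')$, and the integrand is $O(s_N)$. By (5.15), (5.16) and (5.12),
$$\liminf\frac2d\,\mathrm{MI}(g;z_\rho\mid\mathcal D_N)\ge V(0,\rho')-V(1,\rho')+V(1,\rho)-V(1,0).$$
As $\rho'\to\infty$, we have $V(1,\rho')-V(0,\rho')\le H(M(\rho'))\to0$. Also $V(1,\rho)-V(1,0)\ge\rho\,x(1,\rho)$. So the lower limit is at least $\rho\,x(1,\rho)$.

*Step 4: adding $\Xi$.* The independence hypothesis gives
$$\mathrm{MI}(g;\Xi\mid\mathcal D_N)\le\mathrm{MI}(g,\mathcal D_N;\Xi)=\mathrm{MI}(\zeta;\Xi).$$
By (5.13) and the chain rule,
$$\frac{\rho d}{2s_N}\,\mathrm{mmse}(g\mid\mathcal D_N,\Xi)\ge\mathrm{MI}(g;z_\rho\mid\mathcal D_N,\Xi)\ge\mathrm{MI}(g;z_\rho\mid\mathcal D_N)-\mathrm{MI}(\zeta;\Xi).$$
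Step 3 completes the proof. ∎

**Proof of Theorem 1.** Pass to a subsequence that realizes the lower limit and along which $\iota$ exists. Fix a small $\delta>0$, let $\Lambda=(\alpha+1)/\alpha$, and take
$$\tau(t)=(1-\delta)\big((\Lambda/t)^\alpha-1\big)\mathbf 1_{\{\delta\le t\le\Lambda\}} .$$
Our prior places the Gaussian vector $g$ on the coordinates $k\le\Lambda d$. It places the independent vector $g^\circ$ of Lemma 5, with $v_0=\eta s_N$, on the remaining coordinates. Choose $\Gamma$ so that $\mathrm{MI}(\Xi;\zeta)\le\delta^2d$.

We check Assumption 1. By (3.1),
$$\sum_k\mu_k^{-2\theta}\tau_k\to\mu_*^{-2\theta}A\int t^{2\alpha}\tau(t)\,dt\le(1-\delta)\frac{\mu_*^{-2\theta}A\Lambda^{2\alpha}}{2\alpha+1}=(1-\delta)R^2 .$$
Each summand is $O(1/d)$, so $\sum_k\mu_k^{-2\theta}g_k^2\le(1-\delta/2)R^2$ w.o.p.

Block $j$ of $g^\circ$ ends at an index $O(\Gamma dj^3)$. Hence $g^\circ$ adds at most
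$$O\Big(\eta s_N\sum_j2^{-j}(\Gamma dj^3)^{2\alpha}\Big)=O(\eta\Gamma^{2\alpha})$$
to the sum in Assumption 1. Choose $\eta\le\delta$ so that this is below $\delta R^2/2$. The same index bound shows $\sum_k(g_k^\circ)^2/\mu_k<\infty$. The prior thus defines a slope in $\mathcal H_K$ that satisfies Assumption 1 w.o.p.

The coefficient sequence of any estimator may be projected onto a fixed ball that contains the parameter set. The part of the prior outside that set then contributes $o(s_N)$ to the Bayes risk. The sample is equivalent to $(\mathcal D_N,\Xi)$, so Proposition 2 with $\rho=\delta$ gives
$$\liminf\mathfrak M_N/s_N\ge x_\delta-2\delta,\qquad x_\delta=x(1,\delta).$$

It remains to show $\liminf_{\delta\to0}x_\delta\ge1$. Suppose $x_\delta\le1-\eta$, since otherwise $x_\delta>1-\delta$. Then $x_\delta\,\iota(x_\delta+\eta)\le1$, and (5.11) gives
$$x_\delta M^{-1}(x_\delta)\le1+\delta .$$
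As $\delta\to0$, $M$ converges on $(0,\infty)$ to the function $M_0$ associated with $\tau(t)=(\Lambda/t)^\alpha-1$. We have
$$M_0(1)=\int_0^\Lambda\big(1-(t/\Lambda)^\alpha\big)dt=1,$$
and $\rho M_0(\rho)$ increases strictly.

Fix $\rho>1$. For small $\delta$ we then have $\rho M(\rho)>1+\delta$. This forces $M^{-1}(x_\delta)<\rho$, and so $x_\delta>M(\rho)>1/\rho$. Letting $\rho\downarrow1$ finishes the proof. ∎

**Proof of Theorem 3.** Assumption 2 holds by Section 4.1. Also $s_N\to0$, and regular variation gives $s_N\ge N^{-2/\gamma_F}$ for large $N$. The conventions of this section therefore apply, with $\iota(x)=x^{\gamma_F-1}$.

For the upper bound take $D=d$, $B=W=I$, $c=0$ and $q=v_0=0$. In Lemma 4 keep all $d$ coordinates. By Potter's bounds, the middle expression in (5.5) is
$$O\big(\kappa+i^2(\kappa\delta)^{-1}(2^i\Gamma)^{-\gamma_F/2}\big)+o(1),$$
so the lemma remains valid. For $\bar s=(1+\delta_0)s_N$ and $n=\lfloor(1-4\delta)N\rfloor$,
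$$\frac{d}{n\mathcal J(\bar s)}\to\frac{(1+\delta_0)^{-\gamma_F}}{1-4\delta},$$
which is below one for small $\delta$. Apply Proposition 1 and project its output onto the unit ball.

For the lower bound take $\tau=1/\delta$ on $[0,1]$, so that $\|g\|\le1$ w.o.p. Add $\sqrt{v_0}\,G_i$ to each response and let $\Xi=(G_i)_{i\le N}$. Then $(\mathcal D_N,\Xi)$ determines the original sample. By de Bruijn's identity, lower semicontinuity of mutual information and Karamata's theorem,
$$\mathrm{MI}(\Xi;\zeta)\le\frac N2\int_0^{v_0}\mathcal I(t)\,dt\sim\frac{\eta^{\gamma_F}d}{2\gamma_F}.$$
Apply Proposition 2 with $\rho=\delta$ and $\eta=\delta^{2/\gamma_F}$. Equation (5.11) becomes
$$1-\delta x=\delta x+x(x+\eta)^{\gamma_F-1},$$
and its solution tends to one as $\delta\to0$. The formula for uniform noise follows from (A.1) below. ∎

## Appendix

**Proof of Lemma 1.** We have $\sqrt s\,\psi_s(\epsilon+\sqrt sG)=\mathbb E[G\mid\epsilon+\sqrt sG]$. Jensen's inequality gives the moment bounds and $\mathcal J\le1$. The lower bound on $\mathcal J$ is the Cramér–Rao inequality. Continuity of Fisher information along the heat flow is standard.

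Let $\varphi_t$ be the $\mathcal N(0,t)$ density. Then $f_s^{(k)}=\varphi_{s-u}^{(k-1)}*f_u'$. So $f_s^{(k)}/f_s$ is a conditional expectation of a product of two independent variables, whose second moments are $(k-1)!\,(s-u)^{1-k}$ and $\mathcal I(u)$. This proves (2). The case $k=1$ shows that $\mathcal I$ is nonincreasing.

For (3), let $v\in[s/2,s]$. Then $\varphi_v\le\sqrt2\varphi_s$, so $f_v\le\sqrt2f_s$. Part (2) gives $\int(f_v'')^2/f_v\le16\mathcal J(s/4)/s^2$. By the heat equation $\partial_vf_v=f_v''/2$ and Minkowski's inequality,
$$\chi^2(f_u\|f_s)^{1/2}\le\frac12\int_u^s\Big(\int\frac{(f_v'')^2}{f_s}\Big)^{1/2}dv\le2^{5/4}\kappa\,\mathcal J(s/4)^{1/2}.$$

Integration by parts gives $\int\psi_s^4f_s=\frac32\int\psi_s^2f_s''$. Together with $\psi_s'=\psi_s^2-f_s''/f_s$, this yields
$$\int\psi_s^4f_s\le\frac94\int\frac{(f_s'')^2}{f_s},\qquad \int(\psi_s')^2f_s\le\int\frac{(f_s'')^2}{f_s}.$$
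Now apply the Cauchy–Schwarz inequality to $\int\psi_s'(f_u-f_s)$ and $\int\psi_s^2(f_u-f_s)$. ∎

**Proof of Lemma 2.** We use the following consequence of Koltchinskii and Lounici (2017). Take $n$ centered Gaussian vectors with covariance $\Sigma$, where $\|\Sigma\|\le1$. If $t\ge1$ and $\operatorname{tr}\Sigma+t\le n$, their sample covariance satisfies
$$\|\hat\Sigma-\Sigma\|\lesssim\sqrt{(\operatorname{tr}\Sigma+t)/n}$$
with probability at least $1-e^{-t}$.

Put $l_N=\min\{\log N,(N/d)^{1/8}\}$, $D=\lceil l_Nd\rceil$ and $\lambda_0=(l_N^2d)^{-1/p}$. Let $\hat T$ be the sample covariance of $\lfloor N/l_N\rfloor$ copies of $L_K^{1/2}X$, with eigenpairs $(\hat\mu_k,\hat\phi_k)$. Apply the bound with $t=d$ to $(T+\lambda_0I)^{-1/2}L_K^{1/2}X$, whose covariance has trace $O(l_N^2d)$. It gives, w.o.p.,
$$(1-o(1))(T+\lambda_0I)\preceq\hat T+\lambda_0I\preceq(1+o(1))(T+\lambda_0I).$$
Set $\hat\pi_k=\hat\mu_k^{-1/2}L_K^{1/2}\hat\phi_k$. Since $\lambda_0=o(\mu_D)$, this comparison and the min–max principle give the first line of (5.3).

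Let $f=\sum_{k\le D}\mu_k^{-1/2}g_k\phi_k$. The excess risk of $L_K^{1/2}f$ is at most $R^2\mu_D^{2\theta}=o(s_N)$. Since $0\le1-2\theta<1$, the Löwner–Heinz inequality gives
$$\|(\hat T+\lambda_0I)^{1/2-\theta}f\|^2\le(1+o(1))\|(T+\lambda_0I)^{1/2-\theta}f\|^2\le(1+o(1))R^2 .$$
Thus $\bar g_k=\hat\mu_k^{1/2}\langle f,\hat\phi_k\rangle$ satisfies the last condition in (5.3).

Finally, the part $f'$ of $f$ orthogonal to $\hat\phi_1,\dots,\hat\phi_D$ satisfies
$$\|T^{1/2}f'\|^2\lesssim\|(\hat T+\lambda_0I)^{1/2}f'\|^2\lesssim(\hat\mu_D+\lambda_0)^{2\theta}=o(s_N).$$
Hence $\|g-B\bar g\|^2=o(s_N)$. ∎

**Proof of Corollary 1.** Section 4.1 verifies Assumption 2 in all four cases. It also gives $\mathcal J(s)\sim\mathcal I_0s$ in part 1 and $\mathcal J(s)\to w$ in part 3. In part 4, $\mathcal J(s)=s/(s+\sigma_N^2)$.

For the uniform law put $l=2a/\sqrt s$. By symmetry,
$$a\sqrt s\,\mathcal I(s)=\int_{-\infty}^{l/2}\frac{(\varphi(z)-\varphi(z-l))^2}{\Phi(z)-\Phi(z-l)}\,dz\to\kappa_0\qquad(s\to0). \tag{A.1}$$
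The limit follows by dominated convergence, because the integrand is at most $2\varphi^2/\Phi$ for large $l$. Substituting these four expressions into (1.2) gives the stated formulas. ∎
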